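# Permutation and Pooled Bootstrap of Kaplan–Meier Estimators on the Whole Line in Multiple Sample Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional central limit theorems for permuted and pooled bootstrapped Kaplan–Meier estimators are available up to a fixed time horizon. For the original estimators, Gill's condition $\int G_i(t-)^{-1}\,dF_i(t)<\infty$ makes a horizon unnecessary. We show that resampling does not inherit this property. Two samples can satisfy the condition while their resampled estimators converge more slowly than every power of the sample size. For $m$ samples with proper, identifiable survival distributions, the condition $\int G_i(t-)^{-(2m-1)}\,dF_i(t)<\infty$ suffices, and the exponent $2m-1$ cannot be lowered. The proof rests on an inequality for the inverse censoring weight of a mixture. As applications, we prove a conjecture of Dobler and Musta on cure models and determine where a studentized Mann–Whitney permutation test should be stopped.

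## 1 Introduction

Survival curves from several samples are often compared by resampling the pooled data. Munko and Dobler (2024) developed a conditional delta-method for this purpose. It yields limit theorems for permuted and pooled bootstrapped Kaplan–Meier estimators on a fixed interval $[0,s]$, including those of Dobler and Pauly (2018). As in Chung and Romano (2013), regularity is needed at the *mixture* of the sampling laws, although no sample is drawn from it. On a fixed interval, the mixture inherits regularity from its components. We ask whether it still does so on the whole line.

The one-sample theory is well developed. Gill (1983) and Ying (1989) proved weak convergence on the whole line, Chen and Lo (1997) obtained slower rates under weaker conditions, and Dobler (2019) treated Efron's bootstrap. Zhou (1991) studied the estimator for non-identically distributed data, without resampling. Permutation theory for weighted logrank statistics, whose weights damp the tail, is due to Neuhaus (1993) and Janssen and Mayer (2001). We know of no whole-line theorem for Kaplan–Meier processes resampled from different pooled populations. Dobler and Musta (2023) conjectured a result of this kind for a functional in cure models.

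Our answer is expressed through the inverse censoring weight $w_i(t)=1/G_i(t-)$, evaluated at the observed time. A second moment of $w_i$ suffices for the $i$-th original estimator. Suppose that $w_i$ has a finite moment of order $q_i\ge2$, let $N$ be the total sample size, and put $\gamma=\sum_i1/q_i$. We prove the following.

1. If $\gamma\le1/2$, both resampling processes converge weakly on the whole line.
2. If $1/2<\gamma\le1$, the resampled estimators approach the pooled one at the rate $o_P(N^{\gamma-1})$. The exponent is optimal.
3. If $\gamma\ge1$, there need not be any polynomial rate.

Thus the reciprocal moment orders add up under pooling. The reason is that the pooled censoring hazard follows whichever sample dominates the risk set, and the samples can take turns.

Section 2 introduces the model and the known results that we use. Section 3 contains the pooling inequality, the limit theorem and its sharpness. Section 4 treats the mean survival time of the uncured and the Wilcoxon functional; for the latter, even the studentized permutation test can have the wrong level. Section 5 discusses what remains open.

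## 2 Framework and Preliminaries

### 2.1 Model and Notation

We observe $m\ge2$ independent samples. The $i$-th consists of $n_i$ i.i.d. pairs $(Z,\delta)\in(0,\infty)\times\{0,1\}$ with law $P_i$, where $\delta=1$ marks a failure and $\delta=0$ a censoring. Ties are allowed. Let $N=\sum_in_i\to\infty$ and $n_i/N\to\lambda_i\in(0,1)$. Write $\mathbb P_i$ for the empirical measures, $\mathbb H_N=\sum_i(n_i/N)\mathbb P_i$, and $H=\sum_i\lambda_iP_i$.

For any law $P$ of $(Z,\delta)$, put
$$\bar H_P(t)=P(Z\ge t),\qquad R_P(t)=P(Z>t),\qquad \tau_P=\sup\{t:\bar H_P(t)>0\}.$$
Let $H_P^{uc}$ and $H_P^c$ be the subdistribution functions of $Z$ on $\{\delta=1\}$ and $\{\delta=0\}$. Define
$$\Lambda_P(t)=\int_{[0,t]}\frac{dH_P^{uc}}{\bar H_P},\qquad S_P(t)=\prod_{[0,t]}(1-d\Lambda_P),\qquad w_P(t)=\frac{S_P(t-)}{\bar H_P(t)}.$$
Products over intervals are product integrals, and $w_P$ is defined where $\bar H_P>0$. Functions of time are also regarded as functions of $Z$, and $\|\cdot\|_{q,P}$ is the $L^q(P)$-norm.

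We use the index $i$ for $P=P_i$ and no index for $P=H$. Hats denote empirical versions: $\hat S_i,\hat w_i$ belong to $\mathbb P_i$, and $\hat S_N,\hat\Lambda_N,\hat w_N,\hat R_N$ to $\mathbb H_N$. Thus $\hat S_N$ is the pooled Kaplan–Meier estimator. Let $T_i$ be the largest time in sample $i$, let $Y_i(t)$ be its number at risk, and put $Y=\sum_iY_i$.

The resampled groups have sizes $n_1,\dots,n_m$. They arise from a uniform random permutation of the pooled data or from i.i.d. draws from $\mathbb H_N$. In both cases their Kaplan–Meier estimators are denoted by $S_j^*$. The symbols $\Pr$, $o_P$ and $O_P$ refer to data and resampling jointly.

Comparing the product integrals for $S_P$ and $\bar H_P$ gives
$$-dS_P=w_P\,dH_P^{uc},\qquad w_P(t)=\prod_{[0,t)}\Big(1+\frac{dH_P^c}{R_P}\Big).\tag{1}$$
In particular, $w_P\ge1$ is nondecreasing. If $R_P(t)>0$, then $S_P(t)=w_P(t+)R_P(t)$, and Hölder's inequality yields, for $q\in[1,\infty]$,
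$$S_P(t)-S_P(\infty)\le\|\delta w_P1\{Z>t\}\|_{q,P}\,R_P(t)^{1-1/q},\tag{2}$$
$$S_P(t)\le\|w_P1\{Z>t\}\|_{q,P}\,R_P(t)^{1-1/q}.\tag{3}$$

Under independent censoring with censoring survival function $G_i$, we have $w_i(t)=1/G_i(t-)$. With $F_i=1-S_i$, *Gill's condition* reads
$$P_i(\delta w_i^2)=\int\frac{dF_i(t)}{G_i(t-)}<\infty.\tag{G}$$
If $S_i(\tau_i)=0$, then $w_i(t)=P_i(\delta w_i\mid Z\ge t)$ by (1). Hardy's inequality then shows, for $1<q<\infty$, that
$$\|w_i\|_{q,P_i}<\infty\iff\int G_i(t-)^{1-q}\,dF_i(t)<\infty.\tag{4}$$

### 2.2 Weak Convergence of Kaplan–Meier Processes

Spaces of càdlàg functions carry the sup-norm. Put
$$C(t)=\int_{[0,t]}\frac{d\Lambda}{(1-\Delta\Lambda)\bar H},$$
and define $C_i$ analogously. If $S_i$ is continuous and (G) holds, then $\sqrt{n_i}(\hat S_i-S_i)$ converges weakly in $D[0,\infty]$ to the continuous process $S_iB_i(C_i)$, where $B_i$ is a standard Brownian motion (Gill, 1983; Ying, 1989).

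Let $\mathbb B$ be an $m$-dimensional Brownian motion. Its covariance matrix is $(\lambda_i^{-1}1\{i=j\}-1)_{ij}$ for the permutation and $(\lambda_i^{-1}1\{i=j\})_{ij}$ for the pooled bootstrap. If $\bar H(s)S(s)>0$, then $\hat S_N\to S$ uniformly on $[0,s]$ in probability, and
$$\sqrt N\,(S_j^*-\hat S_N)_{j=1}^m\rightsquigarrow\mathbb U:=S\cdot\mathbb B(C)\tag{5}$$
in $D[0,s]^m$, conditionally on the data in outer probability. This follows from Theorem 4 and Example 3 of Munko and Dobler (2024). Their example assumes positivity in every sample, but its resampling part differentiates only at the pooled law.

### 2.3 Bounds for the Numbers at Risk

For arbitrary laws, with $0/0=0$,
$$\sup_{t\le T_i}\frac{\hat S_i(t)}{S_i(t)},\qquad\sup_{t\le T_i}\frac{n_i\bar H_i(t)}{Y_i(t)},\qquad n_iR_i(T_i)\qquad\text{are }O_P(1).\tag{6}$$
For the first two, see Gill (1980, Section 3.2) and Wellner (1978). The third follows from $\Pr(R_i(T_i)>x)\le(1-x)^{n_i}$. Hence $\hat w_i\le M_Nw_i$ on $[0,T_i]$ for some $M_N=O_P(1)$.

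If $V(t)$ is the number at risk in a sample drawn with or without replacement, then $V/\mathrm EV$ is a martingale with variance at most $1/\mathrm EV$. By Doob's inequality,
$$\sup\{|V(t)/\mathrm EV(t)-1|:\ \mathrm EV(t)\ge r_N\}=o_P(1)\quad\text{whenever }r_N\to\infty.\tag{7}$$
This applies to each original sample and, given the data, to each resampled group. It also holds for $V=Y$: apply it to each sample with $\sqrt{r_N}$, and note that at later times that sample has $O_P(\sqrt{r_N})$ members at risk.

## 3 Main Results

We first bound the weight of a mixture. The result is deterministic and holds for arbitrary laws and proportions, so it also applies to $\mathbb H_N=\sum_i(n_i/N)\mathbb P_i$. Put
$$u_i(t)=1\{t>\tau_i\}\,\lambda_iS_i(\tau_i)/R(\tau_i),$$
with $u_i=0$ if $R(\tau_i)=0$. This bounded function accounts for the mass that $S_i$ leaves unassigned.

**Theorem 1 (Pooling Inequality).** *There are functions $v_i\ge1$ such that*
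$$w\le\prod_{i=1}^m(v_i+u_i)\quad H\text{-a.e.},\qquad H\Psi(v_i)\le\lambda_iP_i\Psi(w_i)\tag{8}$$
*for every convex, nondecreasing, continuously differentiable $\Psi$ on $[1,\infty)$ with $\Psi(1)=0$. Consequently, for $q_i\in(1,\infty]$ and $1/q=\sum_i1/q_i$,*
$$\|w\|_{q,H}\le\prod_{i=1}^m\big(\|w_i\|_{q_i,P_i}+\|u_i\|_{q_i,H}\big).$$

*Proof.* On $[0,\tau_i)$, put $dA_i=dH_i^c/R_i$ and $\pi_i=\lambda_iR_i/R\in(0,1]$. Define
$$v_i(t)=\prod_{[0,t\wedge\tau_i)}(1+\pi_i\,dA_i).$$
By (1), $v_i\le w_i$ where $\bar H_i>0$. Since $1+\sum x_i\le\prod(1+x_i)$ for $x_i\ge0$, we also have
$$w(t)\le\prod_{i=1}^m\ \prod_{[0,t)}\Big(1+\frac{\lambda_i\,dH_i^c}{R}\Big).$$
The $i$-th factor equals $v_i(t)$, unless $t>\tau_i$ and $\Delta H_i^c(\tau_i)>0$. In that case it exceeds $v_i(t)$ by at most $\lambda_iw_i(\tau_i)\Delta H_i^c(\tau_i)/R(\tau_i)=u_i(t)$. This proves the first inequality in (8).

By Fubini's theorem,
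$$H\Psi(v_i)=\int_{[0,\tau_i)}R(t)\,d\Psi(v_i(t+)),\qquad P_i\Psi(w_i)=\int_{[0,\tau_i)}R_i(t)\,d\Psi(w_i(t+)).$$
The continuous parts satisfy
$$R\,\Psi'(v_i)v_i\pi_i\,dA_i\le\lambda_iR_i\,\Psi'(w_i)w_i\,dA_i.$$
At an atom $b=\Delta A_i(t)$, use convexity and then the monotonicity of $x\mapsto\Psi((1+b)x)-\Psi(x)$:
$$
\begin{aligned}
R\,[\Psi((1+\pi_ib)v_i)-\Psi(v_i)]&\le R\pi_i\,[\Psi((1+b)v_i)-\Psi(v_i)]\\
&\le\lambda_iR_i\,[\Psi((1+b)w_i)-\Psi(w_i)].
\end{aligned}
$$
This proves the second inequality.

Finally, take $\Psi(x)=x^{q_i}-1$, or $\Psi(x)=(x-\|w_i\|_{\infty,P_i})_+^2$ if $q_i=\infty$. This gives $\|v_i\|_{q_i,H}\le\|w_i\|_{q_i,P_i}$, and Hölder's inequality completes the proof. ∎

We work under one of three conditions.

- **(A)** $\|w_i\|_{q_i,P_i}<\infty$ for all $i$, where $q_i\in[2,\infty]$. We put $\gamma=\sum_i1/q_i$.
- **(B)** All samples satisfy (G) and $S_i(\tau_i)>0$.
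- **(C)** $\tau_1=\tau$, $\|w_1\|_{2,P_1}<\infty$, and $d\Lambda_1\le d\Lambda_i$ on $\{\bar H_i>0\}$ for all $i$.

Condition (A) imposes no relation between the samples. Condition (B) covers cure models, and (C) covers equal or proportional hazards.

Call random variables $\rho_N(s)\ge0$ *negligible* if $\lim_{s\uparrow\tau}\limsup_N\Pr(\rho_N(s)>\varepsilon)=0$ for all $\varepsilon>0$. The tails of the resampling processes will be controlled by
$$\eta_{N,q}(s)=\|\delta\hat w_N1\{Z>s\}\|_{q,\mathbb H_N}.$$

**Lemma 1.** *Let $H(Z=\tau)=0$. Assume either (A) with $q\in[1,2]$ and $q\gamma\le1$, or one of (B) and (C) with $q=2$. Then $\|\delta w\|_{q,H}<\infty$ and $\eta_{N,q}$ is negligible.*

*Proof.* **Case (A).** Finiteness follows from Theorem 1. We may take $q_i=\infty$ whenever $w_i$ is bounded. Apply Theorem 1 to $\mathbb H_N$, and call the resulting functions $\hat v_i,\hat u_i$. By Hölder's inequality, it suffices to show that
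$$\|(\hat v_i+\hat u_i)1\{Z>s\}\|_{q_i,\mathbb H_N}$$
is negligible if $q_i<\infty$, and $O_P(1)$ uniformly in $s$ if $q_i=\infty$. If all $q_i$ are infinite, we use in addition that $\hat R_N(s)$ is negligible.

For $q_i=\infty$, we have $\|\hat v_i\|_{\infty,\mathbb H_N}\le M_N\|w_i\|_{\infty,P_i}$. For $q_i<\infty$ and $K\ge1$, (8) with $\Psi(x)=(x-K)_+^{q_i}$ gives
$$\|\hat v_i1\{Z>s\}\|_{q_i,\mathbb H_N}\le K\hat R_N(s)^{1/q_i}+\|(M_Nw_i-K)_+\|_{q_i,\mathbb P_i}.$$
On $\{M_N\le M\}$, the $q_i$-th power of the last term is bounded by a variable with mean $P_i(Mw_i-K)_+^{q_i}$. Choosing first $M$, then $K$, and then $s$ proves negligibility.

It remains to treat $\hat u_i$. If $P_i(Z=\tau_i)>0$, then $w_i$ is bounded and $\tau_i<\tau$. Hence $\hat u_i\le1/\hat R_N(\tau_i)=O_P(1)$. Otherwise, $T_i<\tau_i$ and $T_i\to\tau_i$. Either $\hat u_i=0$ or $\hat R_N(T_i)\ge1/N$, so (6) and (3) give
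$$
\begin{aligned}
\|\hat u_i\|_{q_i,\mathbb H_N}&\le N^{1-1/q_i}\hat S_i(T_i)\\
&\le O_P(1)\,\big(NR_i(T_i)\big)^{1-1/q_i}\,\|w_i1\{Z>T_i\}\|_{q_i,P_i}.
\end{aligned}
$$
This is $o_P(1)$ for finite $q_i$ and $O_P(1)$ for $q_i=\infty$.

**Case (B).** Now $P_i(\delta/\bar H_i^2)<\infty$. We have $w\le1/(\lambda_i\bar H_i)$ $P_i$-a.e. By (6), we also have $\hat w_N\le N/Y_i\le O_P(1)/\bar H_i$ uniformly over the observations of sample $i$. Both assertions follow by summing over $i$ and using Markov's inequality.

**Case (C).** Put $f(t)=S_1(t-)/\bar H(t)$. Since $d\Lambda\ge d\Lambda_1$, we have $w\le f$. Since $w_1$ is nondecreasing, $f(t)\le H(g\mid Z\ge t)$ for $g=w_1\,dP_1/dH\in L^2(H)$. Hardy's inequality gives $f\in L^2(H)$.

Let $T=\max_iT_i$. Up to $T$, the compensator of $\hat\Lambda_N$ has increments $\sum_iY_i\,d\Lambda_i/Y\ge d\Lambda_1$. By Duhamel's equation,
$$\frac{\hat S_N(t)}{S_1(t\wedge T)}=1-\int_{[0,t\wedge T]}\frac{\hat S_N(x-)}{S_1(x)}\,d(\hat\Lambda_N-\Lambda_1)(x)$$
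is therefore a nonnegative supermartingale, and its supremum is $O_P(1)$. Moreover, (6) gives $n_i\bar H_i\le O_P(1)(Y_i+1)$ on the whole line. Together these bounds yield $\hat w_N\le O_P(1)f$ on $[0,T]$, and negligibility follows. ∎

The next lemma adapts Gill's (1983) martingale argument to sampling from a fixed data set.

**Lemma 2.** *Let $q\in[1,2]$ and $\beta\in(0,1)$. Fix data with $\hat R_N(s)>1/(\beta n_j)$. For both resampling schemes, with conditional probability at least $1-3\beta$,*
$$\sup_{t\ge s}\Big|S_j^*(t)-\frac{S_j^*(s)}{\hat S_N(s)}\hat S_N(t)\Big|\le c_\beta\,n_j^{1/q-1}\,\eta_{N,q}(s),$$
*where $c_\beta$ depends only on $\beta$.*

*Proof.* Write $n=n_j$. Let $t_1<t_2<\dots$ be the distinct pooled times, $h_k=Y(t_k)/N$ and $a_k=\Delta\hat\Lambda_N(t_k)$. In the resampled group, let $y_k$ be the number at risk and $d_k$ the number of failures at $t_k$. Let $T^*$ be its largest time.

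Reveal the group in the order of time. Given the past, its $y_k$ remaining members are drawn with or without replacement from the $Nh_k$ pooled observations at risk. Thus $e_k=1\{y_k>0\}(d_k/y_k-a_k)$ is a martingale difference. From $|x|^q\le|x|+x^2$ we obtain
$$\mathrm E(|e_k|^q\mid\text{past})\le3a_ky_k^{1-q}\quad\text{on }\{y_k>0\}.\tag{9}$$
With $0/0=0$, the process $L(t)=\prod_{t_k\le t}(1-e_k/(1-a_k))$ is a nonnegative martingale with mean one. It satisfies $S_j^*(t)=L(t)\hat S_N(t\wedge T^*)$.

Put $\epsilon=0$ for the bootstrap and $\epsilon=1/N$ for the permutation. Apply the identity $\binom rl/(l+1)=\binom{r+1}{l+1}/(r+1)$ to the binomial or hypergeometric law of $y_{k+1}$. It shows that $(h_k+\epsilon)/(y_k+1)$ is a supermartingale, and its initial value is at most $1/n$. Hence the event
$$E=\{\sup L\le1/\beta,\ \ y_k+1\ge\beta nh_k\text{ for all }k\}$$
has probability at least $1-2\beta$. On $E$ we have $\hat R_N(T^*)\le1/(\beta n)$. Thus $T^*>s$ and $L(s)=S_j^*(s)/\hat S_N(s)$.

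For $t\ge s$, write
$$S_j^*(t)-L(s)\hat S_N(t)=\hat S_N(t)\,[L(t)-L(s)]+L(t)\,[\hat S_N(t\wedge T^*)-\hat S_N(t)].$$
On $E$, the second term is at most $\beta^{-1}(\beta n)^{1/q-1}\eta_{N,q}(s)$ by (2). Since $\hat S_N$ is nonincreasing, summation by parts bounds the absolute value of the first term by $2\sup_x|\int_{(s,x]}\hat S_N\,dL|$. On $E$ this equals $2\max_k|Q_k|$, where
$$Q_k=\sum_{s<t_l\le t_k}1\{L(t_l-)\le1/\beta,\ y_l+1\ge\beta nh_l\}\,\hat S_N(t_l-)L(t_l-)\,e_l.$$
The indicators are predictable, and nonzero summands have $y_l\ge\beta nh_l/2$. The Burkholder–Davis–Gundy inequality, $q\le2$ and (9) give
$$\mathrm E\max_k|Q_k|^q\le c\beta^{-3}n^{1-q}\sum_{t_l>s}\hat w_N(t_l)^qa_lh_l=c\beta^{-3}n^{1-q}\eta_{N,q}(s)^q.$$
Markov's inequality finishes the proof. ∎

We can now remove the time horizon from (5). We set $\mathbb U=0$ where $S=0$ and keep $\mathbb U$ constant after $\tau$. If $H(Z=\tau)=0$, its value at $\tau$ is its left limit, whose existence is part of the result.

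**Theorem 2 (Conditional Limit Theorem on the Whole Line).** *The following hold for the permutation and for the pooled bootstrap.*

*(a) Assume (A) with $\gamma\le1/2$, or (B), or (C). Then $\|\hat S_N-S\|_\infty=o_P(1)$, and (5) holds in $D[0,\infty]^m$ conditionally in outer probability.*

*(b) Assume (A) with $1/2<\gamma\le1$. Then $\|S_j^*-\hat S_N\|_\infty=o_P(N^{\gamma-1})$ for every $j$.*

*Proof.* Suppose first that $H(Z=\tau)>0$. If $S(\tau)>0$, use (5) with $s=\tau$. If $S(\tau)=0$, all observations at $\tau$ are failures, so $\hat S_N(\tau)=S_j^*(\tau)=0$ with probability tending to one. Relabelling these observations as censored changes no estimator on $[0,\tau)$, and (5) applies to the relabelled data. This proves both parts in this case.

Now let $H(Z=\tau)=0$ and $s<\tau$. Put $L_j=S_j^*(s)/\hat S_N(s)$.

(a) For $t\ge s$, the increment of $\sqrt N(S_j^*-\hat S_N)$ over $(s,t]$ is
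$$\sqrt N\,[S_j^*(t)-L_j\hat S_N(t)]-\sqrt N(L_j-1)\,[\hat S_N(s)-\hat S_N(t)].$$
The supremum of the absolute value of the first term is negligible by Lemmas 1 and 2. By (2), the second term is bounded in absolute value by
$$\sqrt N\,|L_j-1|\,\hat R_N(s)^{1/2}\cdot\eta_{N,2}(s).$$
By (5), the factor before $\eta_{N,2}(s)$ converges in law to $|\mathbb B_j(C(s))|R(s)^{1/2}$. These laws are tight in $s$, because
$$C(s)\le\int_{[0,s]}\frac{-dR}{\bar HR}=\frac1{R(s)}-1.$$
Hence the second term is negligible too.

The same decomposition applies to $\mathbb U$. Integration by parts, Doob's inequality and $S^2\,dC\le w^2\,dH^{uc}$ give
$$\mathrm E\sup_{s\le t<\tau}|\mathbb U_j(t)-\mathbb U_j(s)|^2\le c\,H(\delta w^21\{Z>s\})\longrightarrow0\quad(s\uparrow\tau).$$
Thus $\mathbb U$ has a left limit at $\tau$ and is tight.

Both sides of (5) are therefore uniformly approximated in probability by their versions stopped at $s$. The approximation errors are measurable, and Markov's inequality transfers their negligibility to conditional probabilities. Apply (5) to bounded Lipschitz functions of the stopped processes and let $s\uparrow\tau$. This gives conditional weak convergence, including asymptotic measurability. Uniform consistency follows from $\hat S_N(s)-\hat S_N(\infty)\le\eta_{N,2}(s)$.

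(b) We have
$$\|S_j^*-\hat S_N\|_\infty\le\sup_{t\le s}|S_j^*-\hat S_N|+|L_j-1|+\sup_{t\ge s}|S_j^*-L_j\hat S_N|.$$
For fixed $s$, the first two terms are $O_P(N^{-1/2})$. The third, multiplied by $N^{1-\gamma}$, is negligible by Lemmas 1 and 2 with $q=1/\gamma$. ∎

Neither the threshold nor the rate can be improved. In the next theorem, all original Kaplan–Meier processes converge on the whole line by Section 2.2.

**Theorem 3 (Sharpness).** *Let $q_1,\dots,q_m\in[2,\infty]$ and $\gamma=\sum_i1/q_i>1/2$. There are laws with piecewise constant failure and censoring hazards, $S_i(\infty)=0$ and $\|w_i\|_{q_i,P_i}<\infty$, such that*
$$N^\rho\|S_j^*-\hat S_N\|_\infty\to\infty\quad\text{and}\quad N^\rho\|S_i^*-S_j^*\|_\infty\to\infty\quad\text{in probability}$$
*for all $\rho>(1-\gamma)_+$, all $i\ne j$, all limiting proportions, and both resampling schemes.*

*Proof.* Put $\gamma_0=(1-\gamma)_+$, and choose $\gamma_i\in[0,1/q_i]$ with $\sum_{i=1}^m\gamma_i=1-\gamma_0$. Divide time into periods $k=1,2,\dots$, each consisting of $2m+1$ unit intervals. In period $k$, the nonzero hazards are as follows.

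- On interval $2i-1$, where $1\le i\le m$, every sample except $i$ has failure hazard $\gamma_ik$.
- On interval $2i$, sample $i$ has censoring hazard $\gamma_ik$.
- On the last interval, every sample has failure hazard $\gamma_0k+2$.

Over the $i$-th pair of intervals, each of $\bar H_1,\dots,\bar H_m$ is multiplied by $e^{-\gamma_ik}$. So these functions agree before and after every pair. At the end $x_k$ of period $k$, they equal $e^{-\ell_k}$, where $\ell_k=k(k+1)/2+2k$.

During period $k$ we have $w_i\le e^{\gamma_ik(k+1)/2}$. For finite $q_i$, it follows that
$$P_iw_i^{q_i}\le\sum_{k\ge1}e^{k(k+1)/2-\ell_{k-1}}=\sum_{k\ge1}e^{2-k}<\infty.$$
For $q_i=\infty$, we have $w_i=1$.

Now let $k$ be the largest index with $Ne^{-\ell_k}\ge\log N$. Then $k=O(\sqrt{\log N})$ and $Ne^{-\ell_{k-1}}=N^{o(1)}$. By (7), the proportions at risk in the pooled sample and in each resampled group are $(1+o_P(1))\bar H$, uniformly on $[0,x_k]$. The remaining assertions hold with probability tending to one.

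Over an interval without censoring, a Kaplan–Meier estimator is multiplied by the ratio of its numbers at risk at the endpoints. This ratio is at least half the corresponding ratio of $\bar H$. The latter is at least $\lambda_i$ on interval $2i-1$, and it equals $e^{-\gamma_0l-2}$ on the last interval of period $l$. On the other intervals the estimators are constant. Hence, for some $c>0$,
$$\min\{\hat S_N(x_k),S_i^*(x_k)\}\ge c^ke^{-\gamma_0k(k+1)/2}\ge c^kN^{-\gamma_0}=N^{-\gamma_0-o(1)}.\tag{10}$$

The last interval of period $k$ contains a diverging number of pooled failures, at distinct times. Consider the event that a given observation enters resampled group $i$ but not group $j$. Its probability tends to $\lambda_i$ under permutation and to $(1-e^{-\lambda_i})e^{-\lambda_j}$ under the bootstrap. Any fixed number of these events are asymptotically independent. Hence the event occurs for one of those failures.

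At that time $S_j^*$ does not jump. Both $\hat S_N$ and $S_i^*$ jump by at least $N^{-\gamma_0-o(1)}$, by (10) and because only $N^{o(1)}$ observations are at risk. ∎

At the times used in this proof, every resampled group still has a diverging number at risk. The failure is therefore independent of how the estimators are defined after the last observation. Equal exponents and (4) give the statement in the abstract.

**Corollary 1.** *Among laws with $S_i(\tau_i)=0$, the condition*
$$\int G_i(t-)^{-r}\,dF_i(t)<\infty,\qquad i=1,\dots,m,$$
*guarantees (5) on the whole line if and only if $r\ge2m-1$.*

## 4 Exemplary Functionals and Applications

In this section $m=2$, and a superscript $\pi$ refers to the permuted samples.

### 4.1 Mean survival time of the uncured

Let $\tau<\infty$, and let $S_i(\tau_i)\in(0,1)$ be the cure fractions. The mean survival time of the uncured is $\psi(S_i)$, where
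$$\psi(f)=\frac1{1-f(\tau)}\int_0^\tau\big(f(t)-f(\tau)\big)\,dt.$$
Dobler and Musta (2023, Theorem 2) proved a permutation central limit theorem when follow-up extends strictly beyond the last possible failure time. They conjectured that it remains true when the two endpoints coincide, under continuity and additional assumptions on censoring. In fact, condition (G) is enough.

**Corollary 2.** *If both samples satisfy (G), then $\sqrt N(\psi(S_1^\pi)-\psi(S_2^\pi))$ converges conditionally in probability to the centered normal variable $\psi'_S(\mathbb U_1-\mathbb U_2)$. The same holds for the pooled bootstrap.*

*Proof.* Condition (B) holds and $S(\tau)<1$, so $\psi$ is continuously Fréchet differentiable near $S$. By Theorem 2(a) and the mean value inequality, the statistic equals $\psi_S'(\sqrt N(S_1^\pi-S_2^\pi))+o_P(1)$. Apply Theorem 2(a) once more. ∎

### 4.2 Wilcoxon functional: counterexample and a stopping rule

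One might hope that studentization repairs an irregular pooled law. We show that it need not, and give a remedy.

Assume that $Z$ is continuously distributed in both samples, and put
$$\theta(t)=\int_{[0,t]}S_{1-}S_{2-}\,d(\Lambda_2-\Lambda_1).$$
With sufficient follow-up, $\theta(\infty)=\Pr(X_1>X_2)-\Pr(X_1<X_2)$ for independent survival times $X_1,X_2$. The plug-in estimator $\hat\theta$ goes back to Efron (1967). Dobler and Pauly (2018) justified its studentized permutation test for a fixed horizon.

For $\kappa\in[0,1)$, we stop instead at the $\lceil N^\kappa\rceil$-th largest pooled time $\hat\tau$. The choice $\kappa=0$ discards nothing. Define
$$g_i(t)=S_1(t)S_2(t)-(-1)^i\big(\theta(\infty)-\theta(t)\big),\qquad\sigma^2=\sum_{i=1}^2\lambda_i^{-1}\int g_i^2\,dC_i,$$
and $\hat g_i(t)=\hat S_1(t-)\hat S_2(t-)-(-1)^i(\hat\theta(\hat\tau)-\hat\theta(t))$. The studentized statistic is
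$$W_N=\frac{\hat\theta(\hat\tau)}{\hat V^{1/2}},\qquad\hat V=\sum_{i=1}^2\int_{[0,\hat\tau]}\frac{\hat g_i^2}{Y_i}\,d\hat\Lambda_i,$$
with $W_N=0$ if $\hat V=0$. The test rejects if $|W_N|$ exceeds the conditional $(1-\alpha)$-quantile $c_\alpha$ of $|W_N^\pi|$. Since $\hat\tau$ is permutation invariant, its finite-sample level under $P_1=P_2$ is at most $\alpha$.

Let $\mathcal M$ consist of the pairs of laws that satisfy (G), $\theta(\infty)=0$, $\sigma^2>0$, and $S_1S_2=o(\bar H)$ as $t\uparrow\tau$. By (3), the last requirement is automatic if both weights have second moments.

**Example 1.** For $1/2<a<1$, let
$$S_1(t)=\tfrac14+\tfrac34e^{-2t},\quad G_1(t)=e^{-at},\qquad S_2(t)=e^{-t},\quad G_2=1.$$
The curves cross, and only the first has a cure fraction. We have $\theta(t)=(e^{-3t}-e^{-t})/4$ and $\bar H(t)\sim\lambda_1e^{-at}/4$. Both samples satisfy (G), and the pair belongs to $\mathcal M$.

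**Theorem 4.**

*(a) If $\kappa=1/2$, the rejection probability tends to $\alpha$ throughout $\mathcal M$.*

*(b) If $\kappa<1/2$, take Example 1 with $a<1-\kappa$. Then $W_N\rightsquigarrow\mathcal N(0,1)$. However, for every $\varepsilon>0$ and all sufficiently small $\alpha$,*
$$\liminf_N\Pr(|W_N|>c_\alpha)\ge\alpha^\varepsilon.$$

*(c) If $\kappa>1/2$, take Example 1 with $a>2(1-\kappa)$. Then the rejection probability tends to one.*

*Proof.* **Step 1: the original statistic.** Combine the Gill–Ying theorem with the Hadamard differentiability of the Wilcoxon functional (Munko and Dobler, 2024, Section 4.1). This shows that $\sqrt N(\hat\theta-\theta)$ converges in $D[0,\infty]$ to a continuous process. Integration by parts identifies its terminal value as $\int g_2\,dM_2-\int g_1\,dM_1$, with independent $M_i=\lambda_i^{-1/2}B_i(C_i)$. Since $\hat\tau\to\tau$ in probability,
$$\sqrt N\big(\hat\theta(\hat\tau)-\theta(\hat\tau)\big)\rightsquigarrow\mathcal N(0,\sigma^2).$$

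Next,
$$N\hat V=\sum_i\frac N{n_i}\,\mathbb P_i\big[\delta1\{Z\le\hat\tau\}\,\hat g_i^2\,(n_i/Y_i)^2\big].$$
The $i$-th integrand converges in probability, locally uniformly on $[0,\tau_i)$. It is bounded by $4M_N^2\delta w_i^2$ because $|\hat g_i|\le2\hat S_{i-}$. Thus (G) gives $N\hat V\to\sigma^2$ in probability.

Finally, $\bar H(\hat\tau)=O_P(N^{\kappa-1})$, so $|\theta(\hat\tau)|\le S_1(\hat\tau)S_2(\hat\tau)=o_P(N^{\kappa-1})$. Hence $W_N\rightsquigarrow\mathcal N(0,1)$ if $\kappa\le1/2$. In case (c), (7) shows that $\sqrt N|\theta(\hat\tau)|$ has exact order $N^{1/2-(1-\kappa)/a}$, so $|W_N|\to\infty$ in probability.

**Step 2: a representation of the permutation statistic.** Let $\xi_1>\xi_2>\dots$ be the pooled failure times up to $\hat\tau$. Put $b_k=\hat S_N(\xi_k-)^2/Y(\xi_k)$, extended by zeros, and write $\|b\|$ for the $\ell^2$-norm. We show that, if $Y(\xi_1)\to\infty$ in probability, then
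$$W_N^\pi=\frac{\sum_kb_k\zeta_k}{(\sum_kb_k^2\zeta_k^2)^{1/2}}+o_P(1).\tag{11}$$
Here the $\zeta_k$ are i.i.d. and independent of the data. They equal $1/\lambda_2$ with probability $\lambda_2$, and $-1/\lambda_1$ otherwise.

By (7), $p_k=Y_2^\pi(\xi_k)/Y(\xi_k)$ tends to $\lambda_2$ in probability, uniformly in $k$. While $Y_j^\pi\ge\lambda_jY/2$, the martingale $\Lambda_j^\pi-\hat\Lambda_N$ has predictable variation at most
$$c\sum_kY(\xi_k)^{-2}\le2c/Y(\xi_1).$$
It therefore tends to zero in probability, uniformly on $[0,\hat\tau]$. The same sum bounds the differences between the Nelson–Aalen estimators and the negative logarithms of the Kaplan–Meier estimators. Thus $S_j^\pi/\hat S_N\to1$ uniformly there.

Summation by parts gives
$$|\theta^\pi(\hat\tau)-\theta^\pi(t)|\le2S_1^\pi(t)S_2^\pi(t)\sup_{[0,\hat\tau]}|\Lambda_2^\pi-\Lambda_1^\pi|.$$
Consequently, $V^\pi=(1+o_P(1))\sum_k(\Delta\theta^\pi(\xi_k))^2$.

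Generate the permutation in the order of time. Assign the failure at $\xi_k$ to group 2 if $U_k\le p_k$, where the $U_k$ are independent uniforms. Set $\zeta_k=1/\lambda_2$ exactly when $U_k\le\lambda_2$.

Fix a small $\vartheta>0$. Consider the predictable event that $|p_k-\lambda_2|\le\vartheta$ and $|S_j^\pi(\xi_k-)/\hat S_N(\xi_k-)-1|\le\vartheta$ for both $j$. On it, $r_k=\Delta\theta^\pi(\xi_k)-b_k\zeta_k$ has conditional mean zero and conditional variance at most $c\vartheta b_k^2$. With probability tending to one, these events hold for all $k$. Since $\vartheta$ is arbitrary, $\sum r_k=o_P(\|b\|)$ and $\sum r_k^2=o_P(\|b\|^2)$. As $|\zeta_k|\ge1$, this proves (11).

**Step 3: $\kappa\ge1/2$.** Put $J(s)=\int_0^sS^4\bar H^{-2}\,dH^{uc}$, which is positive for $s$ near $\tau$. For fixed $s<\tau$, we have $N\sum_{\xi_k\le s}b_k^2\to J(s)$ in probability, and these $b_k$ are uniformly $O_P(1/N)$. The other $b_k$ are at most $\hat S_N(s)^2/\sqrt N$. Hence
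$$\max_kb_k^2/\|b\|^2\le S(s)^4/J(s)+o_P(1).$$
The left side tends to zero in probability if $S(\tau-)=0$ or $J(\tau-)=\infty$.

In the remaining case, $\delta/\bar H\in L^2(H)$, so its maximum over the data is $o_P(\sqrt N)$. By (7), $\max_kb_k=o_P(N^{-1/2})$, and the same conclusion holds. Lindeberg's theorem and (11) now show that $W_N^\pi$ is conditionally asymptotically standard normal. Together with Step 1, this proves (a) and (c).

**Step 4: case (b).** The last failure occurs at $(2+a)^{-1}\log N+O_P(1)$ in sample 1 and at $\log N+O_P(1)$ in sample 2. At the latter time, the pooled number at risk has order $N^{1-a}\gg N^\kappa$. So all failures precede $\hat\tau$ with probability tending to one, and (11) applies.

The variables $n_2e^{-\xi_k}$ converge in finite-dimensional distribution to the arrival times $\Gamma_k$ of a unit Poisson process. They are asymptotically independent of $W_N$. Indeed, condition on any fixed number of largest observations in sample 2. The others are i.i.d. from a law within $O_P(1/N)$ of $P_2$ in total variation, so the limit of $\sqrt{n_2}(\hat S_2-S_2)$ is unchanged.

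By (7), $Y(\xi_k)/(N\bar H(\xi_k))\to1$ in probability, uniformly in $k$. Since $\int\bar H^{-1}dH^{uc}<\infty$, we get $1/\hat S_N(\infty)=O_P(1)$. Also, $\hat S_N(\xi_k-)/\hat S_N(\infty)\to1$ for fixed $k$. Finally, for $1\le r\le N$,
$$N^{2-2a}\,\mathrm E\!\!\sum_{k:\,Ne^{-\xi_k}>r}\!\!\big(N\bar H(\xi_k)\big)^{-2}\le cN^{1-2a}\int_0^{\log(N/r)}e^{(2a-1)t}dt\le c'r^{1-2a}.$$
It follows that $b/\|b\|$ converges in distribution in $\ell^2$ to the normalized sequence $(\Gamma_k^{-a})_k$. The convergence is joint with that of $W_N$, and the two limits are independent.

Fix $\vartheta>0$. Choose $K$ such that the limiting sequence has squared mass less than $\vartheta^2$ beyond coordinate $K$ with probability at least $1/2$. Put
$$E_N=\Big\{\sum_{k>K}b_k^2<\vartheta^2\|b\|^2\Big\},\qquad c_0=1/\min_i\lambda_i.$$
By Cauchy–Schwarz, the first $K$ terms contribute at most $\sqrt K$ in absolute value to the ratio in (11). On $E_N$, Hoeffding's inequality shows that the other terms contribute more than $c_0\vartheta\sqrt{2\log(4/\alpha)}$ with conditional probability at most $\alpha/2$. Thus, on $E_N$ and outside an event of vanishing probability,
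$$c_\alpha\le x_\alpha:=\sqrt K+1+c_0\vartheta\sqrt{2\log(4/\alpha)}.$$
With $\Phi$ the standard normal distribution function, the portmanteau theorem yields
$$\liminf_N\Pr(|W_N|>c_\alpha)\ge1-\Phi(x_\alpha)=\alpha^{c_0^2\vartheta^2+o(1)}\qquad(\alpha\downarrow0).$$
Choose $\vartheta$ with $c_0^2\vartheta^2<\varepsilon$. ∎

The series in Step 4 is of the type studied by LePage, Woodroofe and Zinn (1981). Similar random limits occur when bootstrapping a mean with infinite variance (Athreya, 1987). Here both original estimators have Gaussian limits, and pooling creates the heavy tail.

Example 1 also shows that conditions (A) and (B) cannot be mixed. Its first sample is as in (B), and its second is uncensored. Yet the last jump of $\hat S_N$ has order $N^{a-1}\gg N^{-1/2}$, and one permuted estimator does not jump there.

## 5 Discussion

Removing the time horizon requires more of the data under pooled resampling than under the normal approximation, and the requirement grows with the number of samples. The condition $\sum_i1/q_i\le1/2$ is the exact requirement in terms of samplewise moments. It is not necessary for an individual collection of laws, as (B) and (C) show. A characterization for individual laws remains open, and it may depend on how fast $n_i/N$ approaches $\lambda_i$.

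For the Mann–Whitney test, stopping when about $\sqrt N$ subjects remain is the only power rule valid throughout $\mathcal M$. This result concerns permutation of continuous data, and the level inflation for $\kappa<1/2$ is proved only for small $\alpha$. Its size at conventional levels and an extension to tied data are left for future work.
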